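# Ordering-based Causal Discovery with an Unknown Measure of Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal order of categorical variables can be read from the discrete score when some concave measure of randomness is non-decreasing along the edges of the DAG. The assumption says only that such a measure exists, but the procedure must be told which one it is. This paper determines how much existence alone identifies. Consider $d$ variables with $n$ states, conditional probabilities bounded below, bounded in-degree, and edges of strength at least $\beta$ in every context. The true DAG is then identified up to a list of size $d^{O(\beta^{-(n-1)})}$, although its Markov equivalence class can be exponentially large. If the unknown measure has condition number at most $K$, the size is $K^{O(\beta^{-(n-1)})}$, whatever the number of nodes or the in-degree. Both exponents are optimal up to constant factors. The proof shows that, on strong networks, the infinite-dimensional cone of randomness measures acts through finitely many numbers, with no smoothness assumption.

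## 1 Introduction

Conditional independences determine a causal DAG only up to Markov equivalence. One way to go further is to compare the noise levels of different mechanisms. Equal error variances identify a linear Gaussian model [1], and similar comparisons support fast algorithms that construct a causal order one node at a time [2–5].

Categorical variables have no canonical noise level. Vo, Le, Zhao, Bonilla and Phung [6] therefore admit every symmetric, strictly concave function $\phi$ of a probability vector. They prove that if some $\phi$ is non-decreasing along the true edges, then a node whose singleton conditional has the largest expected $\phi$ is a leaf. In their experiments, $\phi$ is chosen for each dataset by an in-degree diagnostic.

The choice matters. Take two weakly dependent variables with marginals
$$X\sim(0.6,\,0.2,\,0.2),\qquad Y\sim(0.46,\,0.46,\,0.08).$$
Their Shannon entropies are about $0.950$ and $0.916$, while their Gini indices $1-\|p\|^2$ are about $0.560$ and $0.570$. For sufficiently weak dependence, entropy satisfies the assumption for $Y\to X$ and the Gini index satisfies it for $X\to Y$. Since $\phi$ has infinitely many degrees of freedom, one might expect to orient the reversible edges of a large graph independently by varying it. We therefore ask: **how much of a causal graph is identified if we know only that a suitable measure exists?**

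When edges are strong, the unknown measure leaves only logarithmically many bits of the graph undetermined.

**Contributions.**

- We show that the values of $\phi$ on a fixed grid of $O(\beta^{-(n-1)})$ points determine the DAG (Theorem 1).
- We find the logarithm of the largest possible number of compatible DAGs, up to constant factors (Theorem 2). The lower bound uses faithful, Markov equivalent DAGs that have the same in-degree distribution.
- We show that one weak context per edge can make the number exponential in $d$ (Proposition 1).
- We give a linear program that decides whether any measure supports a given DAG. For well-conditioned measures, $O(\log d)$ samples produce a list of bounded size, and a bounded number of experiments identifies the whole graph (Section 5).

## 2 Preliminaries

**Notation.** Fix $n\ge2$ and $0<\tau<1/n$. Let $\Delta$ be the probability simplex in $\mathbb R^n$, and let $\Delta_\tau=\{p\in\Delta:\min_c p_c\ge\tau\}$. Write $\mathcal T$ for the space of vectors with zero sum, and $\Gamma=I-\frac1n\mathbf 1\mathbf 1^\top$ for the orthogonal projection onto it. Norms are Euclidean unless marked. The constants $c,C,\beta_0>0$ in our bounds depend only on $n$ and $\tau$.

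### 2.1 Structural Causal Model

Let $P$ be the law of $X\in[n]^d$, where $d\ge2$. We assume no latent confounding. A DAG $\mathbf G$ is a **candidate** for $P$ if

- $p(x)=\prod_jp(x_j\mid x_{\mathrm{pa}_j})$;
- every row $p(X_j\mid x_{\mathrm{pa}_j})$ lies in $\Delta_\tau$;
- every mechanism depends on each of its parents.

An ordering is topological for at most one candidate. Indeed, the parents of $j$ must be exactly the arguments on which the law of $X_j$ given its predecessors depends.

A set $A$ is *ancestral* if it contains the parents of all its members. The singleton conditionals $\mathbf r^A_i=p(X_i\mid x_{A\setminus i})$ are the reciprocal discrete scores [6, 7] of $X_A$.

### 2.2 Measures of Randomness

Following [6, 8], a **measure of randomness** is a continuous, symmetric, strictly concave function $\phi:\Delta\to\mathbb R$. For any function $\psi$ on $\Delta$, write
$$\psi(X_j\mid X_S)=\mathbb E\,\psi\big(p(X_j\mid X_S)\big).$$

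**Condition 1 (Non-decreasing randomness [6]).** The numbers $h_j=\phi(X_j\mid X_{\mathrm{pa}_j})$ satisfy $h_i\le h_j$ for every edge $i\to j$.

In this case we say that $\phi$ **certifies** $\mathbf G$.

Let $\Phi_\infty$ be the class of all measures. For finite $K$, let $\Phi_K$ contain the measures that, after multiplication by a positive constant, are $K$-Lipschitz and $1$-strongly concave on $\Delta_{\tau/2}$. Strong concavity here means that $\phi+\frac12\|\cdot\|^2$ is concave. We call $K$ a condition number. A single $\Phi_K$ contains Shannon entropy, the Gini index, and all Tsallis entropies with order in a given compact subset of $(0,\infty)$.

## 3 Learning DAGs from a Known Measure

Existing comparison criteria fix the notion of noise beforehand. It is the variance in [1, 2, 5], Shannon entropy in [3], a specified Bregman information in [4], and Fisher information in [9]. The criterion of [6] accepts any measure, provided the measure supplied to the algorithm is one that certifies the true graph.

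If the measure is unknown, the identified object is the set of all DAGs that some measure certifies. Table 1 summarizes its size.

**Table 1.** Worst-case number of certified DAGs for fixed in-degree $k\ge2$, small $\beta$ and large $d$. Here $D=\beta^{-(n-1)}$.

| Measure | Edge strength at least $\beta$ | Number of DAGs | Source |
|---|---|---|---|
| Known | Not required | $1$ | [6] |
| Unknown, in $\Phi_K$ | In every context | $K^{\Theta(D)}$ | Theorem 2 |
| Unknown, arbitrary | In every context | $d^{\Theta(D)}$ | Theorem 2 |
| Unknown, arbitrary | In all contexts but one | $2^{\Theta(d)}$ | Proposition 1 |

## 4 Causal Discovery without Knowing the Measure

A *context* for an edge $i\to j$ is a configuration $y$ of the other parents of $j$. It defines a channel $W_{xc}=p(X_j=c\mid X_i=x,y)$, whose **strength** is
$$\sigma(W)=\min_{v\in\mathcal T,\ \|v\|=1}\|W^\top v\|.$$
For binary variables this is the risk difference $|W_{11}-W_{21}|$. In general it is positive exactly when $W$ is invertible, which holds for almost every table. Fix $0<\beta\le1$.

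**Condition 2 (Strong edges).** Every edge has strength at least $\beta$ in every context.

Let $\mathcal L(P)$ be the set of candidates of in-degree at most $k$ that satisfy Condition 2 and are certified by some member of $\Phi_K$. Different candidates may use different measures. We study
$$L(d,k,\beta,K)=\max_P|\mathcal L(P)|.$$

### 4.1 Identification of Causal Order

Put
$$m=\Big\lceil\frac{8n}{\tau\beta}\Big\rceil,\qquad \Lambda=\Delta_{\tau/2}\cap m^{-1}\mathbb Z^n,\qquad\text{so that}\quad |\Lambda|\le m^{n-1}\le CD.$$

For $p\in\Delta_\tau$, define a random point $\tilde p$ as follows. For $c<n$, replace $p_c$ by $\lfloor mp_c+U_c\rfloor/m$, where the $U_c$ are independent and uniform on $[0,1)$. Add an independent fair $\pm1/m$ to the first coordinate. Choose the last coordinate so that the sum is one. Then
$$\mathbb E\tilde p=p,\qquad \|\tilde p-p\|\le\frac{2n}m\le\frac{\tau\beta}4,\qquad \mathbb E\|\tilde p-p\|^2\ge\frac2{m^2},\qquad \tilde p\in\Lambda. \tag{1}$$

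For $\theta\in\mathbb R^\Lambda$, let $\bar\theta(p)=\mathbb E\,\theta(\tilde p)$. Extend $\bar\theta$ to $\Delta$ by first projecting onto $\Delta_\tau$. Each measure now has two finite surrogates. The first is $\bar\phi$, obtained from $\theta=\phi|_\Lambda$. The second is
$$\phi^+(p)=\min_{a\in\Lambda}\{\phi(a)+\langle g_a,p-a\rangle\},$$
where $g_a$ is any supergradient of $\phi$ at $a$.

**Theorem 1.** *Let $\mathbf G$ be a candidate of in-degree at most $k$ that satisfies Condition 2 and is certified by $\phi\in\Phi_\infty$. Let $A$ be ancestral.*

*(a) Every maximizer of $\mathbb E[\phi^+(\mathbf r_i^A)]$ over $i\in A$ is a leaf of $\mathbf G[A]$.*

*(b) Every minimizer $(j,S)$ of $\bar\phi(X_j\mid X_S)$ over $j\notin A$, $S\subseteq A$, $|S|\le k$ satisfies $\mathrm{pa}_j\subseteq A$.*

*Consequently, two measures that agree on $\Lambda$ cannot certify different candidates satisfying Condition 2.*

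All proofs are in Appendix A. Part (a) shows that the leaf search of [6] needs only $O(D)$ tangent planes of its measure. Part (b) is linear in $\phi|_\Lambda$, which makes it suitable for counting. It yields the following version of the top-down subset search in [2].

> **Algorithm 1. Causal Order Search from Grid Values**
>
> **Input:** $\theta\in\mathbb R^\Lambda$ and the marginals of $P$ on at most $k+1$ variables.
>
> 1. Set $A=\emptyset$.
> 2. Minimize $\bar\theta(X_j\mid X_S)$ over $j\notin A$, $S\subseteq A$, $|S|\le k$, breaking ties by a fixed rule.
> 3. Append $j$ to the order and add it to $A$. Return to step 2 until $A=[d]$.

An approximation bound alone would not give Theorem 1. A measure can be almost affine near one mechanism and sharply curved near another. The gap in the leaf criterion can therefore be arbitrarily small compared with the interpolation error. Instead, we show that the rounding in (1) spreads a probability vector less, in convex order, than a strong edge does. This comparison holds for every concave function at once.

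### 4.2 The Number of Certified Graphs

Our main result is the following.

**Theorem 2.** *Let $D=\beta^{-(n-1)}$, $k\ge1$ and $4\le K\le\infty$. Then*
$$\log L(d,k,\beta,K)\le CD\min\{k\log d,\ \log K\}.$$
*If $k\ge2$, $\beta\le\beta_0$ and $d\ge9D^2$, then*
$$\log L(d,k,\beta,K)\ge cD\min\{\log d,\ \log K\}.$$
*The lower bound is attained by faithful, Markov equivalent DAGs whose skeleton consists of disjoint triangles and isolated nodes.*

For fixed $k\ge2$, in this range,
$$\boxed{\ \log L\asymp\beta^{-(n-1)}\log\min\{d,K\}.\ }$$
The upper bound does not assume faithfulness. Taking $k=d-1$ shows that the bound $K^{CD}$ also holds for dense graphs.

The DAGs in the lower bound have the same in-degree distribution. An in-degree diagnostic cannot choose among them, even with unlimited data.

The restriction $k\ge2$ is needed for binary variables. If $n=2$ and $k=1$, the skeleton is the interaction graph of $\log p$. In each tree, the root $s$ satisfies $\phi(X_s)\le h_j<\phi(X_j)$ for every other node $j$. The root is therefore the most biased variable, whichever measure is used, and at most one DAG is certified.

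Without Condition 2, the polynomial bound fails.

**Proposition 1.** *Every $P$ has at most $2^{(k+1)d}$ candidates of in-degree at most $k$. For every $d\ge3$, some $P$ has at least $2^{\lfloor d/3\rfloor}$ certified candidates of in-degree two, in which every edge has strength at least $c$ in all contexts except possibly one.*

A small number of weak edges has a limited cost.

**Corollary 1.** *If each candidate may have up to $w$ edges that violate Condition 2, the upper bound on $\log L$ in Theorem 2 increases by at most $2w\log d$.*

### 4.3 Connection to Additive Measures

The class emphasized in [6] consists of the additive measures $\phi(p)=\sum_cg(p_c)$, with $g$ continuous and strictly concave and $g(0)=0$. For these, alphabets may differ and channels need not be invertible.

**Corollary 2.** *Allow arbitrary finite alphabets, with all table entries at least $\tau$. Replace Condition 2 by the requirement that $\max_xW_{xc}-\min_xW_{xc}\ge\beta$ for every edge, context and child state $c$. Then additive measures certify at most*
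$$d^{\,2(k+1)\lceil8/(\tau\beta)\rceil}$$
*such candidates of in-degree at most $k$.*

On binary variables every measure is additive up to a constant. Theorem 2 therefore shows that the order $1/\beta$ in this exponent cannot be improved.

## 5 Practical Diagnosis and Model Selection

For a proposed candidate, the existence of a certifying measure can be checked exactly. Let $\mathcal R$ consist of all its table rows and their coordinate permutations.

**Proposition 2.** *A candidate is certified by some measure if and only if there are numbers $v_r$, constant on permutation orbits, and vectors $g_r$, for $r\in\mathcal R$, such that*
$$v_s\le v_r+\langle g_r,s-r\rangle-\|s-r\|^2\quad(r,s\in\mathcal R),$$
$$\mathbb E\,v_{p(X_i\mid X_{\mathrm{pa}_i})}\le\mathbb E\,v_{p(X_j\mid X_{\mathrm{pa}_j})}\quad(i\to j).$$

This is a linear feasibility problem in the style of Afriat's inequalities [10]. When $K$ is finite, a short list can also be obtained from samples.

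**Corollary 3.** *Let $4\le K<\infty$. There is a set $\Theta\subset\mathbb R^\Lambda$ of size at most $K^{CD}$, independent of $P$ and $d$, with the following property. Suppose $\mathbf G\in\mathcal L(P)$, and run Algorithm 1 for each $\theta\in\Theta$ on the empirical marginals of*
$$N\ge C'K^2\beta^{-4}\log(d/\alpha)$$
*independent observations, where $C'=C'(n,\tau,k)$ and $0<\alpha<1$. With probability at least $1-\alpha$, one output is a topological order of $\mathbf G$.*

Experiments can then select from the list. Here an *experiment* randomizes one variable uniformly and reveals the resulting joint law. We take $P$ as known.

**Corollary 4.** *Suppose the true DAG belongs to $\mathcal L(P)$.*

*(a) For $4\le K<\infty$, at most $K^{CD}$ adaptive experiments identify it, regardless of $d$ and $k$.*

*(b) For $K=\infty$, take $\lceil\varepsilon^{-1}(CDk\log d+\log(1/\alpha))\rceil$ experiments at independent uniform nodes. With probability at least $1-\alpha$, they yield a DAG with at most $\varepsilon d$ incorrect parent sets.*

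Without Condition 1, a graph made of $\lfloor d/2\rfloor$ disjoint strong edges can require one experiment per edge.

## 6 Limitations and Conclusion

On strong networks, the existence of a non-decreasing randomness measure reduces a possibly exponential set of causal graphs to a polynomial one. A bound on the measure's condition number makes the size independent of the number of variables.

The results are worst-case bounds, and we report no simulations. Condition 2 is a substantial restriction on the model class, and the exponent is large when $\beta$ is small or the alphabet is large. Theorem 2 and Proposition 1 show that these costs cannot be avoided in general. Our finite-sample guarantee requires $K<\infty$. We have not determined the sharp dependence on $k$ or $\tau$, or whether a polynomial bound holds for dense graphs when $K=\infty$.

## A Proofs

### A.1 Proof for Theorem 1

We first show that a random vector that spreads in every direction dominates every sufficiently small perturbation of its mean.

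**Lemma 1.** *Let $R-p$ and $V$ be finitely supported, mean-zero random vectors in a Euclidean space. Suppose $\mathbb E|\langle u,R-p\rangle|\ge s$ for every unit vector $u$, and $\|V\|\le s/4$. Then*
$$\mathbb E\psi(R)\le\mathbb E\psi(p+V)$$
*for every concave $\psi$ on a convex set containing the values of $R$.*

*Proof.* The compact convex set
$$\big\{\mathbb E[(R-p)f(R)]:\ |f|\le\tfrac14\big\}$$
has support function $\frac14\mathbb E|\langle u,R-p\rangle|$. It therefore contains the ball of radius $s/4$. For each value $v$ of $V$, choose $|f_v|\le\frac14$ with $\mathbb E[(R-p)f_v(R)]=v$.

Write $\lambda_v=\Pr(V=v)$ and centre twice:
$$f'_v=f_v-\mathbb Ef_v(R),\qquad f''_v=f'_v-\sum_{v'}\lambda_{v'}f'_{v'}.$$
Then $|f''_v|\le1$, $\mathbb Ef''_v(R)=0$ and $\sum_v\lambda_vf''_v=0$. Since both vectors have mean zero, we still have $\mathbb E[(R-p)f''_v(R)]=v$. Hence
$$\Pr(R=r,V=v)=\Pr(R=r)\,\lambda_v\,\big(1+f''_v(r)\big)$$
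defines a coupling with $\mathbb E[R\mid V]=p+V$. Apply Jensen's inequality. ∎

By (1), if $R$ is a random probability vector with mean $p\in\Delta_\tau$, then
$$\min_{u\in\mathcal T,\ \|u\|=1}\mathbb E|\langle u,R-p\rangle|\ge\tau\beta
\quad\Longrightarrow\quad
\mathbb E\psi(R)\le\mathbb E\psi(\tilde p)\ \text{ for all concave }\psi. \tag{2}$$
Since $\tilde p$ is not constant, strict concavity gives
$$\bar\phi<\phi\le\phi^+\ \text{ on }\Delta_\tau,\qquad \phi^+=\phi\ \text{ on }\Lambda. \tag{3}$$

**Proof for part (a).** Let $i\in A$ be a non-leaf of $\mathbf G[A]$. In a topological order of $\mathbf G[A]$, let $j$ be its first child. Let $B$ be the set of predecessors of $j$ other than $i$. Then $B$ contains $\mathrm{pa}_i$ and the other parents of $j$, but no descendant of $i$.

Condition on $X_B=x_B$. The law of $X_i$ is $\pi=p(X_i\mid x_{\mathrm{pa}_i})$, and $X_j$ is generated from $X_i$ through a channel $W$ with $\sigma(W)\ge\beta$. Let $R=p(X_i\mid x_B,X_j)$, whose mean is $\pi$.

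For a unit vector $u\in\mathcal T$, put $v_x=\pi_x(u_x-\langle\pi,u\rangle)$. Then $v\in\mathcal T$ and $\|v\|\ge\tau\|u-\langle\pi,u\rangle\mathbf 1\|\ge\tau$. Bayes' rule gives
$$\mathbb E\big[|\langle u,R-\pi\rangle|\ \big|\ x_B\big]=\|W^\top v\|_1\ge\tau\beta.$$
By (2) and (3),
$$\mathbb E[\phi^+(R)\mid x_B]\le\mathbb E\phi^+(\tilde\pi)=\bar\phi(\pi)<\phi(\pi).$$

Let $l$ be a leaf of $\mathbf G[A]$ descending from $i$. Further conditioning cannot increase a concave function in expectation, so
$$\mathbb E\phi^+(\mathbf r_i^A)\le\phi^+(X_i\mid X_B,X_j)<h_i\le h_l\le\mathbb E\phi^+(\mathbf r_l^A).$$
The last step uses $\mathbf r_l^A=p(X_l\mid x_{\mathrm{pa}_l})$. Thus $i$ is not a maximizer.

**Proof for part (b).** Suppose $j\notin A$ has a parent outside $A$, and let $S\subseteq A$. Choose a topological order that lists $A$ first. Let $i$ be the last parent of $j$ in this order, so that $i\notin A$.

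Put $R=p(X_j\mid X_{\mathrm{pa}_j})$. Condition on all predecessors of $i$, which include $S$ and the other parents of $j$. Then $R$ is row $X_i$ of a channel $W$ with $\sigma(W)\ge\beta$, and each value of $X_i$ has probability at least $\tau$.

The map $u\mapsto\Gamma Wu$ is the adjoint of $W^\top:\mathcal T\to\mathcal T$, so it has the same singular values. For every unit $u\in\mathcal T$ and real $b$, the conditional expectation of $|\langle u,R\rangle-b|$ is therefore at least
$$\tau\|Wu-b\mathbf 1\|_1\ge\tau\|\Gamma Wu\|\ge\tau\beta.$$
By averaging, the same bound holds given only $X_S=x_S$. Since $S$ contains no descendant of $j$, we have $\mathbb E[R\mid x_S]=p(X_j\mid x_S)\in\Delta_\tau$. Applying (2) and averaging over $x_S$ yields
$$h_j\le\bar\phi(X_j\mid X_S).$$

Follow parents outside $A$ backwards from $j$ until reaching $s\notin A$ with $\mathrm{pa}_s\subseteq A$. Condition 1 gives $h_s\le h_j$. Therefore
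$$\bar\phi(X_j\mid X_S)-\bar\phi(X_s\mid X_{\mathrm{pa}_s})\ \ge\ (\phi-\bar\phi)(X_s\mid X_{\mathrm{pa}_s})\ >\ 0. \tag{4}$$
The pair $(s,\mathrm{pa}_s)$ is admissible, so $(j,S)$ is not a minimizer.

By induction, Algorithm 1 with $\theta=\phi|_\Lambda$ returns a topological order of $\mathbf G$. That order determines $\mathbf G$. Taking $k=d-1$ proves the final assertion. ∎

### A.2 Proof for Theorem 2: Upper Bound

**Arbitrary measures.** Fix $P$. There are at most $d^{k+1}$ linear functionals
$$\theta\mapsto\bar\theta(X_j\mid X_S),\qquad j\notin S,\quad |S|\le k.$$
Equalities between distinct functionals define $H<d^{2(k+1)}$ hyperplanes in $\mathbb R^\Lambda$. Their complement has at most
$$\sum_{r\le|\Lambda|}\binom Hr\le(H+1)^{|\Lambda|}\le d^{2(k+1)|\Lambda|}$$
open cells. The output of Algorithm 1 is constant on each cell.

Let $\phi$ certify $\mathbf G\in\mathcal L(P)$. As $A$, $j$ and $S$ vary, (4) gives finitely many strict linear inequalities at $\phi|_\Lambda$. They hold on a neighbourhood of that point, and the neighbourhood meets an open cell. The output on this cell is a topological order of $\mathbf G$. Each order determines at most one candidate, so
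$$|\mathcal L(P)|\le d^{2(k+1)|\Lambda|}.$$

**Measures in $\Phi_K$.** Rescale $\phi$ as in the definition of $\Phi_K$ and subtract its value at the uniform vector. Then $|\phi|\le K$ on $\Delta_{\tau/2}$. Strong concavity and (1) give $\phi-\bar\phi\ge m^{-2}$ on $\Delta_\tau$. The gap in (4) is thus at least $m^{-2}$.

We use Bronshtein's theorem [11]: on a fixed compact convex subset of $\mathbb R^r$, the $1$-Lipschitz convex functions bounded in absolute value by one can be covered by $\exp(O(\epsilon^{-r/2}))$ sup-norm balls of radius $\epsilon$, for $0<\epsilon\le1$.

Apply it to $-\phi/K$, with $r=n-1$ and $\epsilon=m^{-2}$. The vectors $\phi|_\Lambda$ lie in $\exp(Cm^{n-1})$ cubes of radius $K/m^2$. Cover each cube by $\lceil8K\rceil^{|\Lambda|}$ cubes of radius $1/(8m^2)$, and let $\Theta$ be the set of their centres. Then $\log|\Theta|\le CD\log K$.

For each $\phi$, some $\theta\in\Theta$ satisfies $|\bar\theta-\bar\phi|\le1/(8m^2)$ everywhere. The strict comparisons in (4) survive this error. Every member of $\mathcal L(P)$ is therefore determined by the output for some $\theta\in\Theta$. ∎

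### A.3 Proof for Theorem 2: Lower Bound

We construct a concave function with many flat facets whose heights can be varied independently. Each triangle in the graph will compare one height with one threshold.

**Step 1: Fixed geometry.** All balls below are closed and lie in the affine hull of $\Delta$. Let
$$\mathcal C=\{p\in\Delta:\ p_1>\dots>p_n>\tau\}.$$
Choose affinely independent $b_1,\dots,b_n\in\mathcal C$. By continuity, there is $\delta>0$ such that

- each ball $B_z=B(b_z,3\delta)$ lies in $\mathcal C$;
- the centres are at least $10\delta$ apart;
- every matrix whose row $z$ lies in $B_z$, for each $z$, has strength at least $\delta$.

Put $\gamma=\|\Gamma b_2\|$, $e=\Gamma b_2/\gamma$ and $\delta'=\tau\gamma\delta/3$. The uniform vector is outside $\mathcal C$, so $\delta<\gamma\le1$. These choices depend only on $n$ and $\tau$.

For $0<\rho\le\delta'$, choose a set $\mathcal A\subset B(b_1,\delta')\setminus\{b_1\}$ of $J$ points such that $\mathcal A\cup\{b_1\}$ is $\rho$-separated. A volume comparison shows that any $J\le(\delta'/\rho)^{n-1}-1$ is possible.

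**Step 2: The measures.** Let $M\ge1$ be an integer. Given $\kappa\in\{0,\dots,M\}^{\mathcal A}$, put $\eta_a=\kappa_a\rho^2/(2M)$ for $a\in\mathcal A$, and $\eta_{b_z}=0$. Define
$$\ell_a(p)=\|p-a\|^2-\|p\|^2,\qquad f_\kappa(p)=\min_{a,\pi}\{\ell_a(\pi p)+\eta_a\},\qquad \phi_\kappa(p)=Mf_\kappa(p)-\|p\|^2.$$
The minimum runs over $a\in\mathcal A\cup\{b_1,\dots,b_n\}$ and all coordinate permutations $\pi$. Each $\ell_a$ is affine. Hence $\phi_\kappa$ is symmetric, $2$-strongly concave and $(2M+2)$-Lipschitz, and so belongs to $\Phi_{4M}$.

On $\mathcal C$, the identity permutation is optimal by the rearrangement inequality. We claim that
$$f_\kappa=\ell_a+\eta_a\ \text{ on }B(a,\rho/4)\quad(a\in\mathcal A\cup\{b_1\}),\qquad f_\kappa=\ell_{b_z}\ \text{ on }B_z\quad(z\ge2). \tag{5}$$
In the first case, $\|p-a\|^2+\eta_a\le9\rho^2/16$, while every other site is at distance at least $3\rho/4$ from $p$. In the second case, $b_z$ is within $3\delta$ of $p$ and every other site is at least $6\delta$ away. This proves (5).

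**Step 3: One triangle.** Fix $a\in\mathcal A$ and $s\in[M]$. Let $Z$ have law
$$\omega=(1-(n-1)\tau,\ \tau,\dots,\tau).$$
Set $\xi_1=a$ and $\xi_z=b_z$ for $z\ne1$. Set $\zeta_2=b_2+\lambda e$ and $\zeta_z=b_z$ for $z\ne2$, where $|\lambda|\le\delta$ will be chosen below. Given $Z=z$, let $(X,Y)$ have joint table
$$\xi_z\zeta_z^\top+t_z\Gamma,\qquad 0<t_1\le\tau\rho/4,\qquad 0<t_z\le\tau\delta\quad(z\ge2).$$

Its marginals are $\xi_z$ and $\zeta_z$. Writing $\Gamma_x$ for row $x$ of $\Gamma$, we have
$$p(Y\mid X=x,Z=z)=\zeta_z+t_z\Gamma_x/\xi_z(x).$$
This vector is within $t_z/\tau$ of $\zeta_z$. The same holds with the roles of $X$ and $Y$ exchanged. All these vectors lie in $B_z$, so the table is positive and all rows belong to $\Delta_\tau$.

Consider the two DAGs with edges $Z\to X$, $Z\to Y$ and either $X\to Y$ or $Y\to X$. In both, the edges out of $Z$ have strength at least $\delta$ in every context, by Step 1. The channel of $X\to Y$ in context $z$ satisfies
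$$\langle v,W^\top v\rangle=t_z\sum_xv_x^2/\xi_z(x)\ge t_z\|v\|^2\qquad(v\in\mathcal T).$$
Its strength is thus at least $t_z$, and the same holds for $Y\to X$.

The set $\Delta_\tau$ is the convex hull of the permutations of $\omega$. Every measure therefore attains its minimum over $\Delta_\tau$ at $\omega$. So Condition 1 always holds on the edges out of $Z$.

**Step 4: The threshold.** By (5),
$$\phi_\kappa(X\mid Z)-\phi_\kappa(Y\mid Z)=\omega_1\big[M\eta_a+(M+1)(\|b_1\|^2-\|a\|^2)\big]+\tau\big[2(M+1)\gamma\lambda+\lambda^2\big].$$
Choose $\lambda$ so that the last term equals
$$-\omega_1\big[(M+1)(\|b_1\|^2-\|a\|^2)+(s-\tfrac12)\rho^2/2\big].$$
This target has absolute value at most $3(M+1)\delta'=(M+1)\tau\gamma\delta$. Since $\delta<\gamma$, the intermediate value theorem provides a solution in $[-\delta,\delta]$. The solution does not depend on $\kappa$. We obtain
$$\phi_\kappa(X\mid Z)-\phi_\kappa(Y\mid Z)=\frac{\omega_1\rho^2}2\Big(\kappa_a-s+\frac12\Big). \tag{6}$$

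For fixed $z$, all rows $p(X\mid y,z)$ lie in one of the affine regions in (5), and so do all rows $p(Y\mid x,z)$. Only the quadratic part of $\phi_\kappa$ contributes to their Jensen gaps. Thus
$$0\le\phi_\kappa(X\mid Z)-\phi_\kappa(X\mid Y,Z)\le\max_zt_z^2/\tau^2, \tag{7}$$
and likewise with $X$ and $Y$ exchanged. Whenever the absolute value of (6) exceeds the bound in (7), $\phi_\kappa$ certifies $Y\to X$ if $s\le\kappa_a$, and $X\to Y$ if $s>\kappa_a$.

**Step 5: Counting.** Take $\beta_0=\tau\delta'/(8n)$ and
$$t_z=\beta,\qquad \rho=\frac{4n\beta}\tau,\qquad J=\Big\lfloor\tfrac12(\delta'/\rho)^{n-1}\Big\rfloor,\qquad M=\big\lfloor\min\{K/4,\sqrt d\}\big\rfloor.$$
For $\beta\le\beta_0$, the restrictions in Steps 1–3 hold, Condition 2 holds, and $cD\le J\le D$. Since $\omega_1>1/n$, the absolute value of (6) is at least
$$\omega_1\rho^2/4>\beta^2/\tau^2.$$

Use one independent triangle for each $(a,s)\in\mathcal A\times[M]$. This takes $3JM\le3D\sqrt d\le d$ variables. Make the remaining variables independent and uniform. The resulting law $P$ does not depend on $\kappa$, and distinct vectors $\kappa$ certify distinct DAGs. Hence
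$$L\ge(M+1)^J\ge\min\{d,K\}^{J/3}.$$

All these DAGs have the same skeleton and no unshielded collider, so they are Markov equivalent.

It remains to check faithfulness. Within a triangle, Step 3 excludes every marginal or conditional independence between two variables except possibly $X\perp Y$. The difference between the joint table of $(X,Y)$ and the product of its marginals has trace
$$\frac12\sum_{z,z'}\omega_z\omega_{z'}\langle\xi_z-\xi_{z'},\,\zeta_z-\zeta_{z'}\rangle+\beta(n-1).$$
For $z\ne z'$, both vectors in the inner product are within $\delta$ of $b_z-b_{z'}$, whose norm is at least $10\delta$. The trace is therefore positive. Different triangles are independent, so $P$ is faithful. ∎

### A.4 Proof for Proposition 1

**Upper bound.** Remove all leaves of a candidate simultaneously, and repeat. This gives layers $F_1,F_2,\dots$. Let $A_t$ be the ancestral set present just before $F_t$ is removed.

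For $j\in F_t$, the parents of $j$ are exactly the arguments on which $\mathbf r_j^{A_t}$ depends. They are determined by $P$ and the earlier layers. Moreover, each member of $F_{t+1}$ is a parent of a member of $F_t$.

We can therefore encode $F_1$ with $d$ bits and then each $F_{t+1}$ with $k|F_t|$ bits. Given $P$, these at most $(k+1)d$ bits determine the candidate.

**Lower bound.** In Appendix A.3, take $J=\lfloor d/3\rfloor$ and choose $\rho$ small enough for Step 1. Put $t_1=\tau\rho/4$ and $t_z=\tau\delta$ for $z\ge2$. Choose an odd $M$ with $\omega_1M\rho^2/4>1$. Use one triangle for each $a\in\mathcal A$, with $s=(M+1)/2$, and pad with isolated uniform variables.

For $\kappa\in\{0,M\}^{\mathcal A}$, the absolute value of (6) exceeds one, while the bound in (7) is at most one. All $2^J$ choices of orientation are thus certified. Every edge has strength at least $\tau\delta$, except possibly an edge between $X$ and $Y$ in context $Z=1$. ∎

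### A.5 Proof for Proposition 2

Suppose $\phi$ certifies the candidate. Each $r\in\mathcal R$ is interior, so $\phi$ has a supergradient there. The supporting inequality is strict at every $s\ne r$. Since $\mathcal R$ is finite, multiplying $\phi$ by a sufficiently large constant gives a feasible solution.

Conversely, given a solution, define
$$\phi(p)=\min_{r\in\mathcal R,\ \pi}\big\{v_r+\langle g_r,\pi p-r\rangle-\|\pi p-r\|^2\big\}.$$
This function is continuous, symmetric and strongly concave. At $s\in\mathcal R$, every term is at least $v_{\pi s}=v_s$. Equality holds when $r=s$ and $\pi$ is the identity. Thus $\phi(s)=v_s$, and the edge constraints are Condition 1. ∎

### A.6 Proofs for the Corollaries

**Corollary 1.** There are at most $d^{2w}$ possible sets of at most $w$ exceptional directed edges. Fix one. Modify Algorithm 1 so that $j$ is eligible only after the tails of all its exceptional incoming edges have entered $A$.

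The proof of (4) uses the strength of just one edge $i\to j$, with $i\notin A$. For eligible $j$, that edge is not exceptional. The comparison node $s$ is also eligible, since all its parents lie in $A$. Both counts in Appendix A.2 therefore apply to each fixed exceptional set. ∎

**Corollary 2.** Put $m=\lceil8/(\tau\beta)\rceil$. For $t\in[\tau,1-\tau]$, let $\tilde t=(\lfloor mt+U\rfloor\pm1)/m$, with an independent fair sign, and put $\bar g(t)=\mathbb Eg(\tilde t)$. Then $\mathbb E\tilde t=t$, $|\tilde t-t|\le\tau\beta/4$ and $\bar g(t)<g(t)$. Extend $\bar g$ by projection onto $[\tau,1-\tau]$.

In the proof of Theorem 1(b), the range assumption gives $\mathbb E[|R_c-b|\mid x_S]\ge\tau\beta$ for every coordinate $c$ and real $b$. Apply Lemma 1 in dimension one and sum over $c$. This proves (4) with $\bar\phi(p)=\sum_c\bar g(p_c)$. That function is linear in at most $m$ values of $g$, so the cell count in Appendix A.2 gives the result. ∎

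**Corollary 3.** Use the set $\Theta$ and the normalization of $\phi$ from Appendix A.2. Rounding $p$ and $q$ with the same uniforms and sign gives $\mathbb E\|\tilde p-\tilde q\|_1\le2\|p-q\|_1$. Hence $\bar\phi$ is $2\sqrt nK$-Lipschitz. It is also bounded by $K$.

Every configuration of at most $k$ variables has probability at least $\tau^k$, as one sees by conditioning in topological order. Suppose all empirical marginal probabilities on at most $k+1$ variables have error at most $\eta\le\tau^k/2$. Then every empirical value $\bar\phi(X_j\mid X_S)$ has error $O(K\eta)$, with a constant depending on $n,\tau,k$.

Choose $\eta$ so that this error is at most $1/(8m^2)$. Hoeffding's inequality and a union bound give the required event at the stated sample size. For the approximating $\theta\in\Theta$, each value used by Algorithm 1 is then within $1/(4m^2)$ of its population value under $\bar\phi$. The gap $m^{-2}$ in (4) ensures that every step is correct. ∎

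**Corollary 4.** An experiment at $j$ produces the law $p(x)/\big(n\,p(x_j\mid x_{\mathrm{pa}_j})\big)$. Its ratio to $p(x)$ reveals the mechanism of $j$, and hence $\mathrm{pa}_j$.

For (a), repeatedly choose a node on whose parents two surviving DAGs disagree. Each experiment removes at least one DAG, so $|\mathcal L(P)|-1$ experiments suffice.

For (b), a DAG with more than $\varepsilon d$ incorrect parent sets survives $t$ random experiments with probability at most $e^{-\varepsilon t}$. Take a union bound over $\mathcal L(P)$ and return any survivor. Theorem 2 gives both stated bounds. ∎

## B Related Work

**Ordering-based Causal Discovery.** The closest work is Vo et al. [6], from which we take Condition 1 and the leaf criterion. Gao and Aragam [3] give root-first identification through entropy. Rajendran et al. [4] treat a fixed Bregman information and note that generalized entropies could be handled similarly. Loh and Bühlmann [12] study how far the variance weights in a linear model can be misspecified while still recovering the graph. These results concern one chosen criterion or a neighbourhood of it. To our knowledge, the set of DAGs certified by the entire cone of measures has not previously been bounded. Song, Park and Park [13] avoid comparisons between nodes by restricting mechanisms to a semiparametric generalized linear form. Ni [14] surveys other sources of identifiability.

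**Concave Functions and Convex Order.** The use of martingale couplings to compare all concave functions goes back to Blackwell [15]. Unbiased random rounding onto a grid underlies dual quantization [16]. Finite-dimensional approximations of convex functions, with additive error, are used in omniprediction [17]. Here the spread created by a causal edge makes such a finite reduction exact for the purpose of ordering, even when the criterion has no uniform gap. The cell count, Bronshtein's covering theorem and the finite-class sampling argument in Corollary 4 are standard tools.
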